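# Optimal rates for partially linear varying coefficient models with irregular errors, and a modal regression estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** Efficiency theory for the semiparametric partially linear varying coefficient model (SPLVCM) presupposes errors with finite Fisher information. We find the optimal rate for the parametric part when the information is infinite. The errors are independent of the covariates and have a unimodal density whose squared Hellinger distance to its shift by $t$ has order $t^\gamma$, $0<\gamma<2$; the density is bounded if $\gamma=1$. The coefficient functions have smoothness $r\ge1$. The covariates are bounded and include an intercept, and the regression of the linear covariates on the others has smooth varying coefficient form.

The minimax rate is $n^{-(r+1/2)/(\gamma r+1)}$ if $\gamma>1/2$ or if some covariate with a varying coefficient is continuous. This is faster than root-$n$, but polynomially slower than when the coefficient functions are known. If $\gamma<1/2$, the covariates with varying coefficients are discrete and the linear ones are continuous, the term $1/2$ in the exponent becomes $1/(1+2\gamma)$. For symmetric errors with a power-law pole or cusp at the mode and $2\gamma r^2>1$, a split-sample modal estimator with a data-driven bandwidth is asymptotically normal and attains the first rate up to an arbitrarily slowly growing factor. It uses the smoothness class but not the error law.

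**Keywords** Partially linear varying coefficient model · Modal regression · Infinite Fisher information · Minimax rate · Bandwidth selection · Variable selection

## 1 Introduction

The semiparametric partially linear varying coefficient model (SPLVCM) links a response $Y$ to covariates $U\in[0,1]$, $\mathbf X\in\mathbb R^p$ and $\mathbf Z\in\mathbb R^d$ through

$$Y=\mathbf X^T\boldsymbol\alpha(U)+\mathbf Z^T\boldsymbol\beta+\varepsilon. \tag{1}$$

Here $\boldsymbol\alpha$ is a vector of smooth functions, $p$ and $d$ are fixed, and $\varepsilon$ has density $f$ and is independent of the covariates. We take $X_1\equiv1$, so $p=1$ gives the partially linear model.

For regular errors, estimation of $\boldsymbol\beta$ is well understood. Robinson (1988) and Fan and Huang (2005) obtained root-$n$ estimators. Cuzick (1992) and Schick (1993) constructed efficient ones in the partially linear model. A central conclusion of this theory is that an unknown smooth $\boldsymbol\alpha$ does not change the rate for $\boldsymbol\beta$. If $\mathrm E(\mathbf Z|\mathbf X,U)=0$, it does not even change the efficiency bound.

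Following Yao et al. (2012), Zhao et al. (2014) fitted (1) by modal regression, with the aim of competing with an omniscient statistician who knows $f$. Their asymptotic variance is proportional to a function $V(h)$ of the bandwidth, which they minimize. However, for the most sharply peaked densities, $V(h)\to0$ as $h\to0$. There is then no optimal fixed bandwidth, the Fisher information is infinite, and the efficiency bound is zero. The information is also infinite for uniform and exponential errors. In these cases the regular theory does not say what the omniscient statistician can achieve.

Irregular errors have been studied for each part of (1) separately. In parametric models the rate is $n^{-1/\gamma}$, where $\gamma$ is the Hellinger exponent in (3) below (Ibragimov and Has'minskii 1981; Chernozhukov and Hong 2004). Kao et al. (2024), Compton and Valiant (2025), Wang and Gao (2026) and Compton and Schramm (2026) studied adaptation to such rates in location and linear models. Nonparametric regression was treated by Jirak et al. (2014) and Baraud et al. (2017). Ullah et al. (2023) studied (1) with a vanishing bandwidth, but for smooth conditional densities, where the rates are slower than root-$n$.

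The closest results we know concern linear functionals of a support boundary. Their optimal rate $n^{-(r+1/2)/(r+1)}$ (Korostelev and Tsybakov 1993; Reiß and Selk 2017) agrees with ours at $\gamma=1$. Lower bounds for such functionals come from perturbing the unknown function. That argument is unavailable for $\boldsymbol\beta$, because no change in $\boldsymbol\alpha$ imitates a change in $\boldsymbol\beta$.

This paper has three results, under the design conditions summarized in Sect. 2.2.

1. For unimodal errors with exponent $\gamma\in(0,2)$, bounded if $\gamma=1$, the omniscient rate is $n^{-(r+1/2)/(\gamma r+1)}$, provided $\gamma>1/2$ or some coordinate of $\mathbf X$ is continuous. Thus the nuisance functions cost a power of $n$, even when $\mathbf Z$ is centered and independent of the other covariates.
2. For discrete $\mathbf X$ and continuous $\mathbf Z$, there is a phase transition at $\gamma=1/2$, where $f$ ceases to be square integrable. Below it the optimal rate is faster and is determined by a few close pairs of observations.
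3. For symmetric poles and cusps with $2\gamma r^2>1$, modal regression reaches the first rate, up to an arbitrarily slowly growing factor, without knowing $f$ or $\gamma$. Its studentized limit is normal.

The main step is the lower bound. We show that the nuisance functions hide the singularity of $f$ below the nonparametric error level. The argument builds on Fisher information inequalities for convolutions (Stam 1959; Bobkov et al. 2014) and, in one case, on matrix factors of Blaschke–Potapov type. The upper bounds borrow partialling out from Robinson (1988), smoothed scores from Stone (1975) and Gupta et al. (2022), and differencing from Yatchew (1997). Close pairs also govern variance estimation in Shen et al. (2020).

Section 2 describes the estimators and Sect. 3 gives the optimal rates. Section 4 treats the bandwidth and variable selection. Examples are in Sect. 5 and concluding remarks in Sect. 6. The Appendix lists the conditions and gives the proofs.

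## 2 Estimation method

### 2.1 Modal regression and irregular errors

Let $\phi_h$ be the $N(0,h^2)$ density. Modal regression maximizes the sum of $\phi_h$ over the residuals. Its variance factor is

$$V(h)=G(h)/F(h)^2,\qquad F(h)=\mathrm E\phi_h''(\varepsilon),\quad G(h)=\mathrm E\{\phi_h'(\varepsilon)^2\}. \tag{2}$$

We measure irregularity by the exponent $\gamma\in(0,2)$ in

$$H(t):=\int\{\sqrt{f(x-t)}-\sqrt{f(x)}\}^2dx\asymp t^\gamma,\qquad t\downarrow0. \tag{3}$$

Finite Fisher information would give $H(t)\asymp t^2$. Uniform and exponential errors have $\gamma=1$. Gamma and Weibull errors with shape below 2 have $\gamma$ equal to the shape.

We say that a symmetric unimodal $f$ has a *sharp mode* if it is regular away from 0 and $-f'(x)\asymp x^{a-1}$ as $x\downarrow0$; see (C6). For $-1<a<0$ the mode is a pole and $\gamma=1+a$. For $0<a<1/2$ it is a cusp and $\gamma=1+2a$. In both cases $V(h)\asymp h^{2-\gamma}$.

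### 2.2 Estimation method for SPLVCM

We observe $n$ independent copies of $(Y,U,\mathbf X,\mathbf Z)$. The covariates are bounded and nondegenerate, and $\mathrm E(\mathbf Z|\mathbf X,U)=\Gamma(U)\mathbf X$ for a matrix function $\Gamma$ of smoothness $r$. Put $\check{\mathbf Z}=\mathbf Z-\Gamma(U)\mathbf X$ and $\Omega=\mathrm E\check{\mathbf Z}\check{\mathbf Z}^T$.

Split the sample into three parts of size $N=\lfloor n/3\rfloor$. The first gives pilot estimators $\tilde{\boldsymbol\alpha},\tilde{\boldsymbol\beta},\tilde\Gamma$. The second is used to choose the bandwidth. On the third, for a score function $\psi$, form

$$S(\mathbf b)=\frac1N\sum_i\{\mathbf Z_i-\tilde\Gamma(U_i)\mathbf X_i\}\,\psi\{e_i(\mathbf b)\},\qquad e_i(\mathbf b)=Y_i-\mathbf X_i^T\tilde{\boldsymbol\alpha}(U_i)-\mathbf Z_i^T\mathbf b. \tag{4}$$

The estimator $\hat{\boldsymbol\beta}$ is the root of $S$ nearest to $\tilde{\boldsymbol\beta}$, or $\tilde{\boldsymbol\beta}$ if there is no root. The modal estimator uses $\psi=\phi_h'$. When $f$ is known, we use a smoothed likelihood score.

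If $\mathbf X$ has an atom $\mathbf x^*$, we also consider a modal fit to differences. Divide $[0,1]$ into short cells, fix $w>0$, and maximize

$$M(\mathbf b)=\#\{\text{cells containing }U_i,U_j\text{ with }i\ne j,\ \mathbf X_i=\mathbf X_j=\mathbf x^*,\ |e_i(\mathbf b)-e_j(\mathbf b)|\le w\}. \tag{5}$$

## 3 Optimal rates for SPLVCM

Fix $r\ge1$ and $L>0$. Let $\mathcal H(r,L)$ consist of the functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil r\rceil-1$ are bounded by $L$, the last being Hölder of order $r+1-\lceil r\rceil$ with constant $L$. Put

$$\Theta=\{(\boldsymbol\alpha,\boldsymbol\beta):\alpha_j\in\mathcal H(r,L),\ \|\boldsymbol\beta\|\le L\},\qquad \mathcal R_n(x)=\inf_{\hat{\boldsymbol\beta}}\sup_\Theta P(\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|\ge x).$$

The estimators in this infimum may use $f$ and the covariate law. We call $x_n$ the *minimax rate* if $\liminf_n\mathcal R_n(cx_n)>0$ for some $c>0$ and $\lim_{C\to\infty}\limsup_n\mathcal R_n(Cx_n)=0$. Define

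$$h_n=n^{-\frac r{\gamma r+1}},\qquad \delta_n=n^{-\frac{r+1/2}{\gamma r+1}},\qquad \delta_n^*=n^{-\frac{r+1/(1+2\gamma)}{\gamma r+1}}.$$

The sequence $h_n$ is the usual nonparametric rate under (3).

**Theorem 1** *Assume the design conditions (C1), (C2) and the error condition (C3). If $\gamma>1/2$, or if $\mathbf X$ has a continuous coordinate as in (C4), then the minimax rate for $\boldsymbol\beta$ is $\delta_n$.*

**Theorem 2** *Assume (C1)–(C3) with $\gamma<1/2$. If $\mathbf X$ has an atom and $\mathbf Z$ is continuous, as in (C5), then the minimax rate for $\boldsymbol\beta$ is $\delta_n^*$.*

*Remark 1* We have $n^{-1/\gamma}\ll\delta_n\ll n^{-1/2}$. The density $f$ smoothed at scale $h$ has Fisher information of order $h^{\gamma-2}$, and $\delta_n^2=1/(nh_n^{\gamma-2})$. Theorem 1 therefore has the form of an information bound, with $f$ smoothed at the nonparametric rate.

*Remark 2* Under (C3), $\gamma>1/2$ is equivalent to $\int f^2<\infty$. When $\gamma<1/2$, the difference of two errors itself has a pole, which (5) exploits. A continuous coordinate of $\mathbf X$ makes useful pairs too rare. For $\gamma=1/2$ without (C4), our bounds place the rate between $\delta_n/\sqrt{\log n}$ and $\delta_n$.

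## 4 Bandwidth selection and variable selection

### 4.1 Optimal bandwidth

For a sharp mode, $V(h_n)/n\asymp\delta_n^2$. Under the conditions of Theorem 1, a normal approximation with variance of order $V(h)/n$ cannot hold uniformly over $\Theta$ for $h=o(h_n)$. The minimization of $V$ should therefore stop near $h_n$. Up to constants, $h_n$ solves $V(h)=nh^{2+1/r}$, an equation that does not involve $\gamma$.

### 4.2 Bandwidth selection from the data

Take any $\ell_n\to\infty$ with $\ell_n\le\log n$.

**Step 1.** For $h\in\{1,\frac12,\frac14,\dots\}$, take a minimal $(h/\log\ell_n)$-net of $\Theta$ in the norm $\max_j\|\alpha_j\|_\infty+\|\boldsymbol\beta\|$. Let the pilot maximize $\sum_i\phi_h\{Y_i-\mathbf X_i^T\boldsymbol\alpha(U_i)-\mathbf Z_i^T\boldsymbol\beta\}$ over this net, using the first subsample. On the same subsample, fit $\tilde\Gamma$ by least squares with piecewise polynomials of degree $\lceil r\rceil-1$ on $\lceil(n/\log n)^{1/(2r+1)}\rceil$ equal intervals.

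**Step 2.** Average $\phi_h''$ and $(\phi_h')^2$ over the pilot's residuals in the second subsample, obtaining $\hat F(h)$ and $\hat G(h)$. Put $\hat V=\hat G/\hat F^2$. Let $\hat h$ be the largest grid point with

$$\hat V(h)\ge nh^{2+1/r}/\ell_n. \tag{6}$$

If there is none, put $\hat h=1$.

**Step 3.** Compute $\hat{\boldsymbol\beta}$ from (4), using $\psi=\phi_{\hat h}'$ and the pilot for $\hat h$.

**Theorem 3** *Assume (C1), (C2), the sharp mode condition (C6), and $2\gamma r^2>1$. Along every sequence of parameters in $\Theta$:*

(i) *with probability tending to one, $\hat h\asymp h_n\ell_n^{r/(\gamma r+1)}$ and $\hat V(\hat h)/n\le\ell_n^{2r}\delta_n^2$;*

(ii) $\{N/\hat V(\hat h)\}^{1/2}(\hat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{\rm d}N(0,\Omega^{-1})$.

The condition $2\gamma r^2>1$ is automatic when $\gamma>1/2$. Estimating $\Omega$ from the vectors $\mathbf Z_i-\tilde\Gamma(U_i)\mathbf X_i$ gives ordinary Wald intervals.

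**Corollary 1** *Under the conditions of Theorem 3, keep $Z_k$ when $|\hat\beta_k|>\ell_n\{\hat V(\hat h)/n\}^{1/2}$. This recovers the support of $\boldsymbol\beta$ with probability tending to one if every nonzero $|\beta_k|$ is at least $\ell_n^{r+2}\delta_n$. Under the conditions of Theorem 1, for small $c>0$, no procedure does so uniformly over the parameters in $\Theta$ whose nonzero $|\beta_k|$ are at least $c\delta_n$.*

## 5 Examples

Table 1 evaluates the exponents for $r=2$. Theorem 3 applies to the last three densities.

**Table 1** Exponent $\kappa$ in the rate $n^{-\kappa}$ for $\boldsymbol\beta$, with $r=2$

| Error density | $\gamma$ | $\boldsymbol\alpha$ known | Design (C4) | Design (C5) |
|---|---|---|---|---|
| Uniform or exponential | 1 | 1 | 5/6 | 5/6 |
| $\propto\exp(-\lvert x\rvert^{1/4})$ | 3/2 | 2/3 | 5/8 | 5/8 |
| $\propto\lvert x\rvert^{-1/4}e^{-\lvert x\rvert}$ | 3/4 | 4/3 | 1 | 1 |
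| $\propto\lvert x\rvert^{-3/4}e^{-\lvert x\rvert}$ | 1/4 | 4 | 5/3 | 16/9 |

## 6 Concluding remarks

With irregular errors, the smoothness of the nonparametric part determines the best rate for the parametric part. It also determines the bandwidth for modal regression and the size of the coefficients that can be selected.

The results concern rates, not constants, and they leave a factor $\sqrt{\log n}$ open at $\gamma=1/2$ for discrete designs. The procedure of Sect. 4 needs $r$ and $L$, and its pilot is not computationally efficient. Adaptation to an unknown $f$ is proved only for sharp symmetric modes. We do not know whether the upper bound in Theorem 1 holds with the covariate law unknown and $\mathrm E(\mathbf Z|\mathbf X,U)$ unrestricted.

## 7 Appendix

The letters $c,C$ denote positive constants that do not depend on $n$ or on the parameter in $\Theta$. The conditions are as follows.

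(C1) The density of $U$ is bounded away from 0 and $\infty$ on $[0,1]$. The vectors $\mathbf X,\mathbf Z$ are bounded, $X_1\equiv1$, and $\varepsilon$ is independent of $(U,\mathbf X,\mathbf Z)$.

(C2) $\mathrm E(\mathbf Z|\mathbf X,U)=\Gamma(U)\mathbf X$, where the entries of $\Gamma$ lie in $\mathcal H(r,L')$ for some $L'$. The eigenvalues of $\mathrm E(\mathbf X\mathbf X^T|U)$ and of $\Omega$ are bounded away from 0.

(C3) $f$ is nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$, and satisfies (3) with $0<\gamma<2$. If $\gamma=1$, then $f$ is bounded.

(C4) $p\ge2$, and $X_2$ has a bounded conditional density given $U$.

(C5) $P(\mathbf X=\mathbf x^*|U)\ge c$ for some $\mathbf x^*$, and $\mathbf Z$ has a bounded conditional density given $(\mathbf X,U)$.

(C6) $f$ is symmetric, and is nonincreasing and locally absolutely continuous on $(0,\infty)$. For every $x>0$, $\int_x^\infty f'^2/f<\infty$. As $x\downarrow0$, $-f'(x)\asymp x^{a-1}$ with $a\in(-1,0)\cup(0,1/2)$. We put $\gamma=1+a$ if $a<0$ and $\gamma=1+2a$ if $a>0$.

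*Remark 3* Under (C3), $H(t)\le C|t|^\gamma$ for all $t$, and $H(t)\ge c|t|^\gamma$ on bounded sets. Condition (C6) implies (C3). Indeed $-(\sqrt f)'(x)\asymp x^{(\gamma-3)/2}$ near $0+$, so the region $|x|>2t$ contributes order $t^\gamma$ to $H(t)$, and the rest contributes $O(t^\gamma)$.

Put $K=\lceil h_n^{-1/r}\rceil$. Then

$$nh_n^\gamma\asymp K,\qquad \delta_n\asymp h_nK^{-1/2},\qquad\delta_n^*\asymp h_nK^{-1/(1+2\gamma)}.$$

For a density $P$, write $\|A\|_P^2=\int A^2/P$, with $0/0=0$.

**Lemma 1** *Assume (C3).*

(i) *If $\gamma\le1$, then $P(|\varepsilon|\le t)\asymp t^\gamma$ for $t\le1$. Moreover, $\varepsilon$ can be generated together with a random label so that, given the label, its density has Fisher information at most $C\sigma^{-2}$. Here $\sigma>0$ is a function of the label, and $P(\sigma\le t)\le Ct^\gamma$ for all $t>0$.*

(ii) *For small $t>0$, there is an absolutely continuous density $\bar f_t$ with $\|\bar f_t-f\|_f^2\le Ct^\gamma$ and $\|\bar f_t'\|_f^2\le Ct^{\gamma-2}$.*

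*Proof* (i) Unimodality gives $H(t)\le\int|f(x-t)-f(x)|dx\le2P(|\varepsilon|\le t)$. For the converse, let $b(t)^2=P(0\le\varepsilon\le t)$. By the triangle inequality and monotonicity,

$$b(t)\le P(t\le\varepsilon\le2t)^{1/2}+H(t)^{1/2}\le2^{-1/2}b(2t)+Ct^{\gamma/2}.$$

For $\gamma<1$, iteration gives $b(t)\le Ct^{\gamma/2}$. The negative side is identical. For $\gamma=1$, use boundedness of $f$.

By Khinchine's representation of unimodal laws, $\varepsilon=\xi\upsilon$ with $\upsilon$ uniform on $(0,1)$ and independent of $\xi$. For $x\in(0,1)$ put $y=-\log_2\min(x,1-x)$ and

$$\chi_j(x)=\cos\{\pi(y-j)/2\}\,1\{|y-j|\le1\},\qquad j\ge1.$$

Then $\sum_j\chi_j^2=1$ and $\int\chi_j^2\asymp2^{-j}$. The density proportional to $\chi_j^2$ has Fisher information at most $C4^j$. Let $J$ be the component of this mixture from which $\upsilon$ is drawn. Take the label $(\xi,J)$ and $\sigma=|\xi|2^{-J}$. Then

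$$P(\sigma\le t)\le C\,\mathrm E\min(1,t/|\xi|)=CP(|\varepsilon|\le t).$$

(ii) Let $v(x)$ be the smaller of the averages of $\sqrt f$ over $[x-t,x]$ and $[x,x+t]$. Unimodality gives $v\le\sqrt f$. By (3), $\|v-\sqrt f\|_2^2\le Ct^\gamma$ and $\|v'\|_2^2\le Ct^{\gamma-2}$. Hence $\|v^2-f\|_f^2\le Ct^\gamma$ and $\|(v^2)'\|_f^2\le Ct^{\gamma-2}$. Take $\bar f_t=v^2/\int v^2$. □

**Lemma 2** *Assume (C1)–(C3), and let $0<\tau\le1/2$. For large $n$, there are two priors on $\Theta$, one with $\boldsymbol\beta=0$ and one with $\boldsymbol\beta=(\tau h_n,0,\dots,0)^T$, whose laws for the data have squared Hellinger distance at most*

$$CK\times\begin{cases}\tau^2,&\text{if }\gamma>1/2\text{ or (C4) holds},\\ \tau^2\log(1/\tau),&\text{if }\gamma=1/2,\\ \tau^{1+2\gamma},&\text{if }\gamma<1/2.\end{cases}$$

*Proof* **Step 1: reduction to one observation.** Fix an integer $m>1+2/\gamma$. Let $\varphi:\mathbb R\to[0,1]$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-1/2,1/2]$. Set

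$$\alpha_j^\circ(u)=\sum_{k=0}^K\sum_{s=0}^m\theta_{jks}(Ku-k)^s\varphi(Ku-k).$$

The $\theta_{jks}$ are independent, with density proportional to $\cos^2\{\pi\theta/(2c_0h_n)\}$ on $[-c_0h_n,c_0h_n]$. This density has Fisher information $Ch_n^{-2}$. For small $c_0$, we have $\alpha_j^\circ\in\mathcal H(r,L/2)$.

Under each prior take $\boldsymbol\alpha=\boldsymbol\alpha^\circ-\Gamma^T\boldsymbol\beta$. The parameter then lies in $\Theta$ for large $n$, and

$$Y_i=\mathbf X_i^T\boldsymbol\alpha^\circ(U_i)+\beta_1\check Z_{i1}+\varepsilon_i.$$

If $\gamma\le1$, also reveal the labels of Lemma 1(i). This can only increase the distance.

Given the covariates and any labels, let $P$ be the density of $(\mathbf X_i^T\boldsymbol\alpha^\circ(U_i)+\varepsilon_i)_{i\le n}$. Let $\mathcal I=\int\nabla P\nabla P^T/P$ be its Fisher information matrix, shown below to be finite. It does not depend on the $\mathbf Z_i$. The two conditional laws differ by the shift $\tau h_n\mathbf z$, where $\mathbf z=(\check Z_{i1})_{i\le n}$. Their squared Hellinger distance is therefore at most $\min(2,\tau^2h_n^2\mathbf z^T\mathcal I\mathbf z/4)$.

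Given the $(U_i,\mathbf X_i)$ and the labels, the coordinates of $\mathbf z$ are independent, centered and bounded. By Jensen's inequality and exchangeability, the squared distance is at most

$$Cn\,\mathrm E\min(1,\tau^2h_n^2\mathcal I_{nn}). \tag{7}$$

Condition on $U_n$ and choose $k$ with $|KU_n-k|\le1/2$. Call an observation $l\ne n$ a *neighbor* if $|KU_l-k|<1$.

**Step 2: the case $\gamma>1$.** Fisher information is convex. We may therefore condition on all coefficients except $\theta=\theta_{1k0}$ and subtract their contributions. Observations other than $n$ and its neighbors then factor out.

Let $\nu$ be the number of neighbors, $q$ the density of $\theta$, and $b_l=\varphi(KU_l-k)$. With $\mathbf y$ denoting the neighbors' responses, put

$$B(\theta,\mathbf y)=q(\theta)\prod_lf(y_l-b_l\theta),\qquad(A\star D)(y_n,\mathbf y)=\int A(y_n-\theta)D(\theta,\mathbf y)\,d\theta.$$

The relevant density is now $P=f\star B$. The Cauchy–Schwarz inequality gives

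$$\|A\star D\|_P\le\|A\|_f\|D\|_B. \tag{8}$$

The $y_n$-derivative of $A\star D$ equals $A'\star D$ if $A$ is absolutely continuous. It equals $A\star\partial_\theta D$ if $D$ is absolutely continuous in $\theta$.

Let $t_j=2^{-j}h_n$ and $f_j=\bar f_{t_j}$. Define $B_j$ as $B$ with $f_j$ in place of $f$. Telescoping $(f-f_j)\star(B-B_j)$ gives, in $L^1$,

$$\begin{aligned}P={}&f_0\star B+(f-f_0)\star B_0\\&+\sum_{j\ge0}\{(f_{j+1}-f_j)\star(B-B_j)+(f-f_{j+1})\star(B_{j+1}-B_j)\}.\end{aligned} \tag{9}$$

Put $\chi=\|f_j-f\|_f^2\le Ct_j^\gamma$. Then $\|B-B_j\|_B^2=(1+\chi)^\nu-1$. Since $\int f_j'=0$, we also have $(\int f_j'f_j/f)^2\le\chi\|f_j'\|_f^2$. Expanding the square of $\partial_\theta B_j$ therefore gives

$$\|\partial_\theta B_j\|_B^2\le C(1+\chi)^\nu\{h_n^{-2}+(\nu+\nu^2\chi)t_j^{\gamma-2}\}.$$

With $\bar\nu=\nu h_n^\gamma$, these bounds imply

$$\|B-B_j\|_B+t_j\|\partial_\theta B_j\|_B\le Ce^{C\bar\nu}2^{-j\gamma/2}.$$

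Differentiate the absolutely continuous factor in each term of (9), and apply (8):

$$\|\partial P/\partial y_n\|_P\le Ce^{C\bar\nu}h_n^{\gamma/2-1}\sum_{j\ge0}2^{j(1-\gamma)}.$$

The series converges because $\gamma>1$. Since $\|\cdot\|_1\le\|\cdot\|_P$, this also justifies termwise weak differentiation.

The variable $\nu$ is binomial with mean at most $Ch_n^{-\gamma}$, so $\bar\nu$ has bounded exponential moments of every fixed order. Thus $\mathrm E\mathcal I_{nn}\le Ch_n^{\gamma-2}$, and (7) is at most $CK\tau^2$.

**Step 3: an interpolation bound for $\gamma\le1$.** Convexity gives $\mathcal I_{nn}\le C\sigma_n^{-2}$.

For a second bound, put $x_l=K(U_l-U_n)$. Let $\mathbf P$ be an $\mathbb R^p$-valued polynomial of degree at most $m$, with coefficient norm $\|\mathbf P\|$ and $\mathbf X_n^T\mathbf P(0)=1$. The function $\varphi(Ku-k)\mathbf P\{K(u-U_n)\}$ corresponds to a direction $\mathbf v$ in the space of prior coefficients, with $\|\mathbf v\|\le C\|\mathbf P\|$. Moving in this direction shifts observation $l$ at speed

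$$\eta_l=\varphi(KU_l-k)\mathbf X_l^T\mathbf P(x_l),\qquad\eta_n=1.$$

Let $q$ now be the joint prior density, and $f_{[l]}$ the density of $\varepsilon_l$ given its label. Integration by parts in direction $\mathbf v$ shows that

$$\frac{\partial_nP}{P}=\mathrm E\Big\{\frac{\mathbf v^T\nabla q}{q}-\sum_{l\ne n}\eta_l\frac{f_{[l]}'}{f_{[l]}}(\varepsilon_l)\ \Big|\ \text{responses}\Big\}.$$

The terms in braces are independent and centered. Hence

$$h_n^2\mathcal I_{nn}\le C\|\mathbf P\|^2\Big(1+\sum_{l\ne n:\,\eta_l\ne0}h_n^2/\sigma_l^2\Big). \tag{10}$$

Renumber the neighbors so that $s_l=\sigma_l/h_n$ is nondecreasing, breaking ties by the original index. If there are fewer than $m$, add fictitious neighbors with $s_l=\infty$ and covariates drawn from the same conditional law. Then $x_1,\dots,x_m$ are independent, have a bounded density on $[-2,2]$, and are independent of $(s_l)$.

Put $W^2=1+\sum_{l>m}s_l^{-2}$. In (10), let the first coordinate of $\mathbf P$ be $\prod_{l\le j}(1-x/x_l)$ and the others zero. The choices $j=0,1,m$ give

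$$h_n^2\mathcal I_{nn}\le\frac{C}{\max(\sigma_n/h_n,T)^2},\qquad T=\frac{\max\{s_1\wedge1,\ |x_1|(s_2\wedge1),\ |x_1\cdots x_m|\}}W. \tag{11}$$

The variable $T$ is independent of $\sigma_n$.

**Step 4: the lower tail of $T$.** Each observation other than $n$ is a neighbor with $\sigma/h_n\le s$ with probability at most $Cs^\gamma/n$. For $j=0,1,2$, define $W_j$ as $W$, but from $n-1-j$ observations and discarding only the $m-j$ smallest values. Thus $W_0=W$.

We first show that $\mathrm EW_j^2\le C$. Terms with $s_l>1$ have bounded total mean, because $\gamma<2$. Let $\nu_i$ count the neighbors with $s_l\le2^{-i}$. The remaining terms total at most $\sum_{i\ge0}4^{i+1}\nu_i1\{\nu_i\ge m-1\}$. By the factorial moment of order $m-1$, this has mean at most $C\sum_i4^i2^{-i\gamma(m-1)}<\infty$.

Next, sum over the possible identities of the first $j$ neighbors. For $j=1,2$ and finite nonnegative functions $A,a_1,a_2$, this gives

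$$\mathrm E[A(W)1\{s_l\le a_l(W),\ l\le j\}]\le C\,\mathrm E\Big[A(W_j)\prod_{l\le j}a_l(W_j)^\gamma\Big]. \tag{12}$$

Let $t\le1$. We have $P(W\ge1/t)\le Ct^2$. On $\{T\le t,\ W<1/t\}$, with $y=tW/|x_1|$,

$$s_1\le tW,\qquad s_2\wedge1\le y,\qquad|x_2\cdots x_m|\le y.$$

By (12), the part of this event with $y\ge1$ has probability at most

$$C\,\mathrm E[tW1\{s_1\le tW\}]\le Ct^{1+\gamma}\mathrm EW_1^{1+\gamma}.$$

For $y<1$, Markov's inequality gives $P(|x_2\cdots x_m|\le y)\le Cy^{1-\gamma/2}$. Apply (12) with $j=2$, given $x_1$. The remaining part then has probability at most

$$C\,\mathrm E\Big[(tW_2)^\gamma\int_{|x|>tW_2}(tW_2/|x|)^{1+\gamma/2}dx\Big]\le Ct^{1+\gamma}\mathrm EW_2^{1+\gamma}.$$

Since $1+\gamma\le2$, we conclude that $P(T\le t)\le Ct^{1+\gamma}$.

Also $P(\sigma_n/h_n\le t)\le Ct^\gamma K/n$. By (11), the quantity (7) is at most

$$CK\tau^2\int_\tau^\infty t^{\gamma-3}\min(1,t^{1+\gamma})\,dt. \tag{13}$$

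Evaluating the integral proves all the assertions that do not involve (C4).

**Step 5: the case $\gamma\le1$ under (C4).** Use only the first two coordinates of $\mathbf X$, written $\mathbf w_l=(1,X_{l2})^T$. Define $2\times2$ matrix polynomials by $R_0=I$ and

$$R_j(x)=R_{j-1}(x)\{I-\Pi_j+(x-x_j)\Pi_j\},\qquad j=1,\dots,m.$$

Here $\Pi_j$ is a rank-one orthogonal projection whose range contains $R_{j-1}(x_j)^T\mathbf w_j$. Then $R=R_m$ has bounded coefficients and degree at most $m$, and

$$\mathbf w_l^TR(x_l)=0\quad(l\le m),\qquad\det R(x)=\prod_{l\le m}(x-x_l).$$

Let $\mathbf a=R(0)^T\mathbf w_n$. The choice $\mathbf P=R\mathbf a/\|\mathbf a\|^2$ in (10) shows that (11) also holds with $T$ replaced by $T'=\max(s_1\wedge1,\|\mathbf a\|)/W$.

For an invertible $2\times2$ matrix $A$, we have $\int_{\mathbb R}\|A(1,\xi)^T\|^{-2}d\xi=\pi/|\det A|$. By (C4), the expectation of $\|\mathbf a\|^{-2}$ over $X_{n2}$ alone is therefore at most $C/|x_1\cdots x_m|$. Jensen's inequality gives

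$$\mathrm E\|\mathbf a\|^{-(2-\gamma)}\le C\,\mathrm E|x_1\cdots x_m|^{-(1-\gamma/2)}\le C.$$

The vector $\mathbf a$ is independent of $(s_l)$. Markov's inequality and (12) yield

$$P(T'\le t)\le Ct^2+C\,\mathrm E[(tW)^{2-\gamma}1\{s_1\le tW\}]\le Ct^2.$$

So (13) holds with $\min(1,t^2)$ in place of $\min(1,t^{1+\gamma})$, and its integral is bounded. □

We turn to the upper bounds. For a pilot regarded as fixed, put

$$\Delta_0=\mathbf X^T(\boldsymbol\alpha-\tilde{\boldsymbol\alpha})(U),\qquad\Delta=\Delta_0+\mathbf Z^T(\boldsymbol\beta-\tilde{\boldsymbol\beta}).$$

Let $\omega\ge0$ be even and nondecreasing on $[0,\infty)$, with $\omega(x+y)\le C\{\omega(x)+\omega(y)\}$. Then

$$\omega(\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|/h)+\mathrm E\omega(\Delta_0/h)\le C\,\mathrm E\omega(\Delta/h). \tag{14}$$

To see this, let $\mathbf Z'$ be a conditionally independent copy of $\mathbf Z$ given $(\mathbf X,U)$. Boundedness and (C2) give $P\{|(\mathbf Z-\mathbf Z')^T\mathbf v|\ge c\|\mathbf v\|\}\ge c$ for all $\mathbf v$. The variable $(\mathbf Z-\mathbf Z')^T(\boldsymbol\beta-\tilde{\boldsymbol\beta})$ is a difference of two copies of $\Delta$. This bounds the first term in (14), and the bound for the second follows.

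**Lemma 3** *Assume (C1) and (C2). Let $\omega(x)$ be $\min(1,|x|)$ or $|x|^{\gamma/2}+|x|^\gamma$. Let $h$, the pilots and $\psi$ be nonrandom sequences, with $\psi$ smooth and having bounded derivatives. Put $\mu(x)=\mathrm E\psi(\varepsilon+x)$, and suppose that for all $x$ and $0\le j\le d+1$,*

$$\frac{|\mu(x)|}h+|\mu'(x)-1|\le C\omega(x/h),\qquad\mathrm E\psi^{(j)}(\varepsilon+x)^2\le Ch^{2-\gamma-2j}\{1+\omega(x/h)\}. \tag{15}$$

*Suppose also that $\zeta:=(nh^\gamma)^{-1/2}\to0$, $\mathrm E\omega(\Delta/h)\to0$ and $\|\tilde\Gamma-\Gamma\|_\infty=O(\zeta)$. Then*

$$\hat{\boldsymbol\beta}-\boldsymbol\beta=\Omega^{-1}\frac1N\sum_i\check{\mathbf Z}_i\psi(\varepsilon_i)+o_p(h\zeta)=O_p(h\zeta).$$

*Proof* By (14), $\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|=o(h)$ and $\mathrm E\omega(\Delta_0/h)\to0$. Using (15) with $j=1$ for $|x|\le h$, and with $j=0$ otherwise, we get

$$\mathrm E\{\psi(\varepsilon+x)-\psi(\varepsilon)\}^2\le Ch^{2-\gamma}\omega(x/h).$$

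The residual at $\boldsymbol\beta$ is $\varepsilon+\Delta_0$, and $\mathrm E(\check{\mathbf Z}|\mathbf X,U)=0$. Hence $S(\boldsymbol\beta)-N^{-1}\sum_i\check{\mathbf Z}_i\psi(\varepsilon_i)$ has mean $\mathrm E\{(\Gamma-\tilde\Gamma)(U)\mathbf X\mu(\Delta_0)\}=o(h\zeta)$ and variance $o(h^2\zeta^2)$. In particular $S(\boldsymbol\beta)=O_p(h\zeta)$.

On the unit ball, the derivatives of orders $0,\dots,d$ of $\mathbf v\mapsto\nabla S(\tilde{\boldsymbol\beta}+h\mathbf v)$ have variances $O(\zeta^2)$. By the Sobolev inequality, $\nabla S-\mathrm E\nabla S=O_p(\zeta)$ uniformly on $\|\mathbf b-\tilde{\boldsymbol\beta}\|\le h$.

Choose $\rho_n=o(h)$ with $h\zeta+\|\tilde{\boldsymbol\beta}-\boldsymbol\beta\|=o(\rho_n)$. By (15), $\nabla S=-\Omega+o_p(1)$ uniformly on $\|\mathbf b-\boldsymbol\beta\|\le\rho_n$. With probability tending to one, $\mathbf b\mapsto\mathbf b+\Omega^{-1}S(\mathbf b)$ is then a contraction of this ball into itself. Its fixed point is the only root of $S$ in the ball and equals $\boldsymbol\beta+\{\Omega+o_p(1)\}^{-1}S(\boldsymbol\beta)$. It lies within $o_p(\rho_n)$ of $\tilde{\boldsymbol\beta}$, so it is the nearest root. □

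### Proof of Theorem 1

*Proof* For the lower bound, take $\tau=cK^{-1/2}$ in Lemma 2. For small $c$, the two laws have total variation distance at most $1/2$. Thus $\mathcal R_n(\tau h_n/2)\ge1/4$.

For the upper bound, let $A=A_n\to\infty$ with $A\le\log n$. By a diagonal argument, it suffices to attain error $O_p(A\delta_n)$, uniformly over $\Theta$, for every such sequence.

*The pilot.* We use a theorem of Le Cam (1973) and Birgé (1983). If a family of laws can be covered by $\exp(Cn\eta^2)$ Hellinger balls of radius $\eta$, with $n\eta^2\ge1$, then some estimator with values in the family, based on $n$ observations, has expected squared Hellinger error at most $C'\eta^2$ throughout the family.

The set $\Theta$ has $t$-nets of logarithmic size at most $Ct^{-1/r}$ in the norm of Sect. 4.2. The squared Hellinger distance between two parameters is $\mathrm EH(\Delta)\asymp\mathrm E|\Delta|^\gamma$. Taking $\eta^2\asymp h_n^\gamma$, we obtain a pilot in $\Theta$ with

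$$\mathrm E(|\Delta|^\gamma\mid\text{pilot})=O_p(h_n^\gamma). \tag{16}$$

*The score.* Put $h=Ah_n$. Let $\kappa_h$ be the logistic density with scale $h$, so that $|\kappa_h^{(j)}|\le Ch^{-j}\kappa_h$. Define

$$g=f*\kappa_h,\qquad\psi_0=-g'/g,\qquad I=\|g'\|_g^2,\qquad\psi=\kappa_h*\psi_0/I.$$

By convexity, $\|\sqrt g-\sqrt f\|_2^2\le\int\kappa_hH\le Ch^\gamma$. By (3) and the triangle inequality, $g$ and its shift by a large fixed multiple of $h$ have squared Hellinger distance at least $h^\gamma$. This distance is at most $Ch^2I$, so $I\ge ch^{\gamma-2}$.

For $j\ge1$, write $g^{(j)}(y)=\int\kappa_h^{(j)}(x)\{f(y-x)-g(y)\}dx$. The Cauchy–Schwarz inequality gives

$$\frac{g^{(j)}(y)^2}{g(y)}\le Ch^{-2j}\int\kappa_h(x)\{\sqrt{f(y-x)}-\sqrt{g(y)}\}^2dx.$$

Hence $\|g^{(j)}\|_g^2\le Ch^{\gamma-2j}$. Since $|\psi_0|\le1/h$,

$$\int\psi_0(y+x)^2g(y)\,dy\le2I+2h^{-2}H(x)\le CI(1+|x/h|^\gamma). \tag{17}$$

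Take $\omega(x)=|x|^{\gamma/2}+|x|^\gamma$. The second part of (15) follows from (17) and Jensen's inequality. Next, $\mu(x)=I^{-1}\int\psi_0(y)g(y-x)dy$, so $\mu(0)=0$ and $\mu'(0)=1$. By (17) and the Cauchy–Schwarz inequality,

$$|\mu'(x)|+h|\mu''(x)|\le C(1+|x/h|^{\gamma/2}),\qquad|\mu(x)|\le C\{H(x)/I\}^{1/2}(1+|x/h|^{\gamma/2}).$$

These bounds give the first part of (15).

By (16), $\mathrm E\{\omega(\Delta/h)\mid\text{pilot}\}=o_p(1)$. Apply Lemma 3 conditionally on the pilot, with $\tilde\Gamma=\Gamma$. Along any sequence of parameters, the error is $O_p(A^{1-\gamma/2}\delta_n)$. This upper bound uses only (C1)–(C3). □

### Proof of Theorem 2

*Proof* The lower bound follows from Lemma 2 with $\tau=cK^{-1/(1+2\gamma)}$.

For the upper bound, take $A$ and the pilot as in the preceding proof. Put $\tau=1/\lceil K^{1/(1+2\gamma)}\rceil$. In (5), use cells of length $\tau/K$ and $w=3A\tau h_n\asymp A\delta_n^*$.

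Let $D(u)=\mathbf x^{*T}(\boldsymbol\alpha-\tilde{\boldsymbol\alpha})(u)$. By (14), (16) and (C5), $\int|D|^\gamma=O_p(h_n^\gamma)$. Divide $[0,1]$ into $K$ equal intervals $J$. By Taylor's theorem and the equivalence of quasi-norms on polynomials of fixed degree, the Lipschitz constant of $D$ on $J$ is at most

$$CK\Big\{\Big(K\int_J|D|^\gamma\Big)^{1/\gamma}+h_n\Big\}.$$

With probability tending to one, this is at most $AKh_n$ on at least half of the intervals. Condition on such a pilot. On each cell of those intervals, $D$ varies by at most $w/3$.

Such a cell contributes to $M(\boldsymbol\beta)$ if it contains two observations with $\mathbf X_i=\mathbf x^*$ and $|\varepsilon_i|\le w/3$. By Lemma 1(i), the expected number of these observations in a cell has order $n\tau w^\gamma/K\asymp A^\gamma\tau^{1+\gamma}=o(1)$. The expected number of such cells with two of them therefore has order

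$$(K/\tau)(A^\gamma\tau^{1+\gamma})^2\asymp A^{2\gamma}.$$

Multinomial counts are negatively associated, so the variance of this number is at most its mean. Hence, with probability tending to one, $M(\boldsymbol\beta)\ge k:=\lceil cA^{2\gamma}\rceil$.

Lemma 1(i) and unimodality give $f(x)\le C|x|^{\gamma-1}$. Since $\gamma<1/2$, the difference of two errors has density at most $C|x|^{2\gamma-1}$. It therefore gives mass at most $Ct^{2\gamma}$ to any interval of length $t$.

Cover the shell $2^sw\le\|\mathbf b-\boldsymbol\beta\|\le2^{s+1}w$, $s\ge0$, by $C2^{sd}$ balls of radius $w$ centered in the shell. Fix a center $\mathbf b_0$, and condition on the values of $(U,\mathbf X)$ for a pair $i,j$. By (C5), $(\mathbf Z_i-\mathbf Z_j)^T(\mathbf b_0-\boldsymbol\beta)$ has density at most $C/(2^sw)$ and is supported in an interval of length $C2^sw$. Consequently, conditionally on these values,

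$$P\{|e_i(\mathbf b_0)-e_j(\mathbf b_0)|\le Cw\}\le C2^{-s}(2^sw)^{2\gamma}.$$

The expected number of pairs that share a cell and satisfy this inequality is thus at most $\lambda_s=CA^{2\gamma}2^{-s(1-2\gamma)}$. If $M(\mathbf b)\ge k$ somewhere in the ball, there are $k$ such pairs with disjoint indices. This has probability at most $\lambda_s^k/k!\le\{C2^{-s(1-2\gamma)}\}^k$.

For a large fixed $s_0$,

$$\sum_{s\ge s_0}2^{sd}\{C2^{-s(1-2\gamma)}\}^k\to0,$$

because $k\to\infty$. With probability tending to one, every maximizer of $M$ is therefore within $2^{s_0}w$ of $\boldsymbol\beta$. Since $A$ may grow arbitrarily slowly, the theorem follows. □

### Proof of Theorem 3

*Proof* Let $h\le1$ and $g_h=f*\phi_h$. Every interval of length $h$ has $f$-mass at most $Ch^{\gamma\wedge1}$, and $\gamma\wedge1=2+2a-\gamma$. If $a>0$, then $f$ is also Hölder of order $a$ on $\mathbb R$. Hence, for all $x$ and each fixed $j$,

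$$|g_h^{(j)}(x)|\le Ch^{a-j}\quad(j\ge1),\qquad\mathrm E\phi_h^{(j)}(\varepsilon+x)^2\le Ch^{2a-\gamma-2j}\quad(j\ge0). \tag{18}$$

The integrands in $-F(h)=\int f'\phi_h'$ and $G(h)=\int f\phi_h'^2$ are nonnegative. Restricting them to $[ch,2ch]$ gives lower bounds matching (18). Thus

$$-F(h)\asymp h^{a-2},\qquad G(h)\asymp h^{2a-\gamma-2},\qquad V(h)\asymp h^{2-\gamma}. \tag{19}$$

For $\psi=\phi_h'/F(h)$ we have $\mu=g_h'/F(h)$. So (15) holds with $\omega(x)=\min(1,|x|)$. The factor $1/F(h)$ does not change the roots of $S$.

The density $g_h$ is symmetric and unimodal, and $g_h''(0)=F(h)$. Together with (18) and (19), this gives

$$c\min(1,x^2/h^2)\le h^{-a}\{g_h(0)-g_h(x)\}\le Cx^2/h^2. \tag{20}$$

*The pilots.* For a point of the net, with regression error $\Delta$, put

$$\rho=\mathrm E\min(1,\Delta^2/h^2),\qquad D=h^{-a}\{\phi_h(\varepsilon)-\phi_h(\varepsilon+\Delta)\}.$$

By (18) and (20), $\mathrm ED\ge c\rho$, $\mathrm ED^2\le Ch^{-\gamma}\rho$ and $|D|\le Ch^{-\gamma}$. At the net point nearest to the truth, $\rho+\mathrm ED\le C(\log\ell_n)^{-2}$.

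The pilot minimizes the sample mean of $D$. The net has logarithmic size at most $Cz_h$, where $z_h=(\log\ell_n/h)^{1/r}$. By Bernstein's inequality, with probability at least $1-e^{-z_h}$, all these sample means are within $c\rho/2+Cz_h/(nh^\gamma)$ of their expectations. On that event the pilot satisfies

$$\rho\le C\{(\log\ell_n)^{-2}+z_h/(nh^\gamma)\}.$$

Let $\mathcal G$ be the set of grid points with $nh^{\gamma+1/r}\ge\sqrt{\ell_n}$. Since $\sum_he^{-z_h}\to0$, we obtain $\max_{h\in\mathcal G}\rho=o_p(1)$.

*The bandwidth.* Condition on the pilots. By (18) and (19), the relative biases of $\hat F(h)$ and $\hat G(h)$ are at most $C\sqrt\rho$, and their relative variances are at most $C/(nh^\gamma)$. These variances sum to $o(1)$ over $\mathcal G$. Chebyshev's inequality gives

$$\max_{h\in\mathcal G}|\hat V(h)/V(h)-1|=o_p(1).$$

By (6) and (19), with probability tending to one, $\hat h\in\mathcal G$ and $n\hat h^{\gamma+1/r}\asymp\ell_n$. Then $\hat V(\hat h)/n\asymp\delta_n^2\ell_n^{(2-\gamma)r/(\gamma r+1)}$, which proves (i).

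*The limit.* Apply Bernstein's inequality to the Gram matrix and the score on each interval used for $\tilde\Gamma$, and Taylor's theorem to the bias. This gives

$$\|\tilde\Gamma-\Gamma\|_\infty=O_p\{(\log n/n)^{r/(2r+1)}\}=o_p\{(n\hat h^\gamma)^{-1/2}\},$$

where the last step uses $2\gamma r^2>1$.

Lemma 3 now applies conditionally on the first two subsamples. The vectors $\check{\mathbf Z}_i\psi(\varepsilon_i)$ are independent and centered, with covariance $V(\hat h)\Omega$. Moreover,

$$\|\psi\|_\infty^2/\{nV(\hat h)\}\le C/(n\hat h^\gamma)\to0,$$

so Lindeberg's condition holds. This proves (ii). □

### Proof of Corollary 1

*Proof* By Theorem 3, the estimation error is of smaller order than the threshold, and the threshold is at most $\ell_n^{r+1}\delta_n$ with probability tending to one. This gives the first assertion. For the second, the two priors in the proof of Theorem 1 give $\boldsymbol\beta$ different supports, while their laws for the data have total variation distance at most $1/2$. □
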